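# A Sharp Quadratic Lower Bound on the Sample Size of Scale-Invariant Tensor Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many randomly observed entries are needed to complete a tensor by minimizing the ratio of the tensor nuclear norm (TNN) to the Frobenius norm, known as TNF. Consider $\mu$-incoherent $n\times n\times n_3$ tensors of tubal rank $r$, with $\mu\ge2$, and let $p_\star=\mu r^2n_3/n$. Under polylogarithmic growth conditions and $p_\star\to0$, we show that the worst-case sampling threshold of TNF is $(1+o(1))p_\star$. This amounts to $\mu n(rn_3)^2$ entries, whereas $O(\mu nrn_3\log^2(nn_3))$ suffice for TNN. Below the threshold, we construct a tensor that TNN recovers exactly while every stationary point of TNF has relative error bounded away from zero. Above it, each incoherent tensor is a strict local minimizer. If instead $r\to\infty$, $p_\star\to\infty$, and $\mu r\log^2(nn_3)=o(n)$, then at any fixed sampling rate below one there is an incoherent tensor for which no stationary point is asymptotically more accurate than zero filling. All statements hold with high probability.

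**Key words.** tensor completion, tubal rank, ratio of norms, sample complexity, stationary point, Alon–Boppana bound

**MSC codes.** 15A69, 15A83, 60B20, 90C26

## 1. Introduction

Images, videos, and seismic records are multidimensional arrays that are often observed only in part. Low-rank tensor completion (LRTC) estimates the missing entries from a low-rank prior. In the framework of the tensor singular value decomposition (t-SVD) [11], the relevant rank is the tubal rank, and its standard convex surrogate is the tensor nuclear norm (TNN). Zhang and Aeron [18] showed that TNN recovers an incoherent tensor from a number of random entries that is linear in the rank, up to logarithms. For matrices, this theory goes back to Candès and Recht [4], and the optimal order $\mu nr\log n$ has recently been established [10, 17].

Nonconvex surrogates are designed to do better than TNN. Building on the $\ell_1/\ell_2$ model for sparse signals [14], Zheng, Lou, Tian, and Wang [19] proposed the ratio of TNN to the Frobenius norm (TNF); see [8] for the matrix case. They proved local optimality under a null space property (NSP), analyzed an alternating direction method of multipliers (ADMM), and reported better success rates than TNN. Local optimality results were later given for TNF in robust principal component analysis [20] and, under an NSP, for Ky Fan denominators [6].

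These results do not determine the sample size for completion. Indeed, a single missing entry puts a tensor of tubal rank one in the null space, which violates the NSP of [6, 19]. The sample size for exact recovery and error bounds are listed as open in [19, section 6]. One might expect TNF to match the linear rate of TNN, at least locally.

We show that it does not. The closest lower bound we know is that of Cai, Lu, and You [3, Theorem 3.4], who proved that spectral initialization in matrix completion can lose a factor of the squared condition number. That loss is removed by a better initialization. Ours applies to all stationary points, so it is a property of the model. Our contributions are as follows.

- Under the growth conditions A1–A2 of section 4, we construct incoherent tensors that are far from every stationary point of TNF when the sampling rate is a fixed fraction of $p_\star=\mu r^2n_3/n$. TNN recovers the same tensors exactly.
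- Under the same conditions, we prove that this threshold is sharp, including its leading constant.
- When $r$ and $p_\star$ diverge, we show that TNF can be as inaccurate as zero filling at all rates that are bounded away from one and covered by our TNN guarantee.

Section 2 fixes notation. Section 3 gives deterministic properties of the model and the construction. Section 4 states the main results, section 5 gives examples, and section 6 concludes. The longer proofs are in the appendices.

## 2. Notations and preliminaries

Tensors lie in $\mathbb R^{n\times n\times n_3}$, with the entrywise inner product and Frobenius norm. The *Fourier slices* of $\mathcal A$ are the frontal slices of $\mathrm{fft}(\mathcal A,[\,],3)$. The tubal rank is the largest of their ranks. The singular values of all Fourier slices together are those of the block circulant matrix
$$\mathrm{bcirc}(\mathcal A)=\sum_{i,j,k}a_{ijk}\,\mathbf C^{k-1}\otimes\mathbf e_i\mathbf e_j^\top ,$$
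where $\mathbf C$ is the cyclic shift of order $n_3$. The t-product $*$ and the transpose $\mathcal A^*$ correspond to the product and transpose of these matrices. As in [19], we set
$$\|\mathcal A\|=\|\mathrm{bcirc}(\mathcal A)\|,\qquad \|\mathcal A\|_*=\tfrac1{n_3}\|\mathrm{bcirc}(\mathcal A)\|_* .$$
Then $\langle\mathcal A,\mathcal B\rangle\le\|\mathcal A\|\|\mathcal B\|_*$ and $\|\mathcal A\|\le\sqrt{n_3}\|\mathcal A\|_F$. Moreover,
$$\|\mathcal A\|_*\le\sqrt m\,\|\mathcal A\|_F\quad\text{if the tubal rank of $\mathcal A$ is at most } m. \tag{2.1}$$

Let $\mathcal M\ne\mathcal O$ be the ground truth. Let $\mathbf P$ and $\mathbf Q$ be the orthogonal projectors onto the column and row spaces of $\mathrm{bcirc}(\mathcal M)$. Both are block circulant.

**Definition 2.1** (incoherence). Let $\mu\ge2$ and $\nu=\mu r/n$. The class $\mathbb I(\mu,r)$ consists of the nonzero tensors of tubal rank at most $r$ for which all diagonal entries of $\mathbf P$ and $\mathbf Q$ are at most $\nu$.

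These diagonal entries are the leverage scores of the rows and columns, averaged over the Fourier slices. When every Fourier slice has rank $r$, as in our examples, this is the standard condition of [18]. For $n_3=1$, it is the usual matrix condition [4, 5].

The tangent space $T$ is defined through the orthogonal projection onto its complement,
$$\mathrm{bcirc}(P_{T^\perp}\mathcal A)=(\mathbf I-\mathbf P)\,\mathrm{bcirc}(\mathcal A)\,(\mathbf I-\mathbf Q).$$
Let $\mathrm{sgn}(\mathcal M)$ be obtained by replacing every nonzero singular value of $\mathcal M$ by one. The subgradient inequality for the matrix nuclear norm gives
$$\|\mathcal M+\mathcal W\|_*\ge\|\mathcal M\|_*+\langle\mathrm{sgn}(\mathcal M),\mathcal W\rangle+\|P_{T^\perp}\mathcal W\|_* . \tag{2.2}$$

The operator $P_\Omega$ keeps the entries indexed by $\Omega$ and sets the others to zero. We write $\Omega\sim\mathrm{Ber}(p)$ if each index is included independently with probability $p$. Throughout, $N=nn_3$ and $L=\log N$. Limits are taken as $n\to\infty$, and $n_3,r,\mu,p,\mathcal M$ may depend on $n$. The tensor $\mathcal M$ never depends on $\Omega$. "With high probability" (w.h.p.) means with probability tending to one.

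## 3. Limits of the TNF model

We compare the two models
$$\min_{\mathcal X}\ \frac{\|\mathcal X\|_*}{\|\mathcal X\|_F}\quad\text{s.t.}\quad P_\Omega(\mathcal X-\mathcal M)=\mathcal O, \tag{3.1}$$
$$\min_{\mathcal X}\ \|\mathcal X\|_*\quad\text{s.t.}\quad P_\Omega(\mathcal X-\mathcal M)=\mathcal O. \tag{3.2}$$
Put $\lambda(\mathcal X)=\|\mathcal X\|_*/\|\mathcal X\|_F^2$. A feasible $\mathcal X\neq\mathcal O$ is a *stationary point* of (3.1) if $\mathcal G-\lambda(\mathcal X)\mathcal X$ is supported on $\Omega$ for some $\mathcal G\in\partial\|\mathcal X\|_*$. This is the usual first-order condition, and every local minimizer satisfies it.

Our first observation is that a null tensor of small nuclear norm excludes stationary points from a whole ball.

**Proposition 3.1** (excluded ball). *Suppose $\mathcal M$ solves (3.2), $P_\Omega\mathcal C=\mathcal O$, and $2\|\mathcal C\|_*\le\|\mathcal M\|_*$. Then every stationary point $\mathcal X$ of (3.1) satisfies $\|\mathcal X-\mathcal C\|_F\ge\|\mathcal C\|_F$. In particular,*
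$$\|\mathcal X-\mathcal M\|_F\ge\|\mathcal C\|_F-\|\mathcal C-\mathcal M\|_F .$$

*Proof.* Stationarity of $\mathcal X$ and optimality of $\mathcal M$ give
$$\lambda(\mathcal X)\langle\mathcal X,\mathcal C\rangle=\langle\mathcal G,\mathcal C\rangle\le\|\mathcal C\|_*\le\tfrac12\|\mathcal M\|_*\le\tfrac12\|\mathcal X\|_* .$$
Thus $2\langle\mathcal X,\mathcal C\rangle\le\|\mathcal X\|_F^2$, which is the first claim. The second is the triangle inequality. ∎

In the other direction, local optimality follows from a dual certificate for
$$\mathcal E=\mathrm{sgn}(\mathcal M)-\lambda(\mathcal M)\mathcal M .$$

**Proposition 3.2** (certificates). *Suppose $P_\Omega$ is injective on $T$, and $\mathcal Y$ is supported on $\Omega$ with $\|P_{T^\perp}\mathcal Y\|<1$.*

(i) *If $P_T\mathcal Y=\mathrm{sgn}(\mathcal M)$, then $\mathcal M$ is the unique solution of (3.2).*

(ii) *If $P_T\mathcal Y=\mathcal E$, then $\mathcal M$ is a strict local minimizer of (3.1).*

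*Proof.* By injectivity, there is $c>0$ such that $(1-\|P_{T^\perp}\mathcal Y\|)\|P_{T^\perp}\mathcal W\|_*\ge c\|\mathcal W\|_F$ whenever $P_\Omega\mathcal W=\mathcal O$. For such $\mathcal W$ we have $\langle\mathcal Y,\mathcal W\rangle=0$, so (2.2) yields
$$\|\mathcal M+\mathcal W\|_*\ge\|\mathcal M\|_*+\langle\mathrm{sgn}(\mathcal M)-P_T\mathcal Y,\mathcal W\rangle+c\|\mathcal W\|_F .$$
This proves (i). In case (ii), the middle term equals $\lambda\langle\mathcal M,\mathcal W\rangle$ with $\lambda=\lambda(\mathcal M)$. Concavity of the square root gives
$$\frac{\|\mathcal M\|_*}{\|\mathcal M\|_F}\|\mathcal M+\mathcal W\|_F\le\|\mathcal M\|_*+\lambda\langle\mathcal M,\mathcal W\rangle+\tfrac\lambda2\|\mathcal W\|_F^2 .$$
Hence the ratio at $\mathcal M+\mathcal W$ exceeds that at $\mathcal M$ for all sufficiently small such $\mathcal W\ne\mathcal O$. ∎

The tensor $\mathrm{sgn}(\mathcal M)$ has spectral norm one, but $\mathcal E$ can be much larger. The following computation appears for vectors in Xu et al. [16].

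**Proposition 3.3** (size of the gradient). *If $\mathcal M$ has tubal rank at most $r$ and $rn_3\ge4$, then $\|\mathcal E\|\le\frac12\sqrt{rn_3}$.*

*Proof.* There are at most $rn_3$ nonzero singular values $\sigma_1\ge\sigma_2\ge\cdots$. Scale them so that $\sum\sigma_j^2=1$, and write $\sigma_1=\cos\psi$ with $0\le\psi<\pi/2$. Then $\lambda=\sum\sigma_j$ and
$$\lambda\sigma_1\le\cos^2\psi+\sqrt{rn_3-1}\,\sin\psi\cos\psi\le\tfrac12(1+\sqrt{rn_3}).$$
Finally, $\|\mathcal E\|=\max_j|1-\lambda\sigma_j|\le\max\{1,\lambda\sigma_1-1\}$. ∎

Our construction has one large singular value, whose singular vectors are as localized as incoherence permits.

**Definition 3.4.** Let $rn_3\ge2$, $m+r\le n/2$, and $0<\phi<\pi/2$. Let $\mathcal S$ equal $1/(m\sqrt{n_3})$ on $[m]\times[m]\times[n_3]$ and zero elsewhere. Let $\mathbf u_1,\dots,\mathbf u_r$ be the normalized indicator vectors of disjoint subsets of $\{m+1,\dots,n\}$, each of size $\lfloor(n-m)/r\rfloor$. With $\beta=\sqrt{n_3/(rn_3-1)}$, let $\mathcal B$ have first Fourier slice $\beta\sum_{j<r}\mathbf u_j\mathbf u_j^\top$ and all other Fourier slices $\beta\sum_{j\le r}\mathbf u_j\mathbf u_j^\top$. Define
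$$\mathcal M_{m,\phi}=\cos\phi\;\mathcal S+\sin\phi\;\mathcal B .$$

**Proposition 3.5.** *The tensor $\mathcal M_{m,\phi}$ is real, each of its Fourier slices has rank $r$, and*
$$\|\mathcal M_{m,\phi}\|_F=1,\qquad \|\mathcal M_{m,\phi}\|_*\ge\sqrt{r-1/n_3}\,\sin\phi .$$
*It belongs to $\mathbb I(\mu,r)$ if $m\ge1/(\nu n_3)$. If $m\ge1/\nu$, then each Fourier slice is itself a $\mu$-incoherent matrix.*

*Proof.* The Fourier slices are conjugate symmetric, so the tensor is real. Only the first Fourier slice of $\mathcal S$ is nonzero, and it has rank one. The tensors $\mathcal S$ and $\mathcal B$ have unit Frobenius norm and occupy disjoint rows and columns. Also $\|\mathcal B\|_*=\beta(rn_3-1)/n_3=\sqrt{r-1/n_3}$.

An index $i\le m$ has leverage $1/m$ in the first slice and zero in the others. An index $i>m$ has leverage at most $1/\lfloor(n-m)/r\rfloor\le2r/n\le\nu$ in every slice. ∎

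## 4. Sample size of TNF-based low-rank tensor completion

From now on, $\Omega\sim\mathrm{Ber}(p)$ and
$$p_\star=\nu rn_3=\frac{\mu r^2n_3}{n}.$$

### 4.1. Two probabilistic estimates

The first lemma supplies certificates for Proposition 3.2. The second supplies null tensors for Proposition 3.1. Their constants $2$ and $\frac12$ are reciprocal, which is why the threshold is exact.

**Lemma 4.1.** *There is an absolute constant $C_0$ with the following property. Let $\mathcal M\in\mathbb I(\mu,r)$ and $C_0\nu L^2\le p<1$. Let $\mathcal D$ be deterministic, with $\mathrm{bcirc}(\mathcal D)=\mathbf P\,\mathrm{bcirc}(\mathcal D)\,\mathbf Q$. Then w.h.p. $P_\Omega$ is injective on $T$, and some $\mathcal Y$ supported on $\Omega$ satisfies*
$$P_T\mathcal Y=\mathcal D,\qquad\|P_{T^\perp}\mathcal Y\|\le\tfrac12\|\mathcal D\| .$$
*If also $\nu L^4/p\to0$ and $\nu n_3L^3\to0$, the last bound can be replaced by $(2+o(1))\sqrt{\nu/p}\,\|\mathcal D\|$.*

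Taking $\mathcal D=\mathrm{sgn}(\mathcal M)$ gives a TNN guarantee of the type in [18]:
$$\mathcal M\in\mathbb I(\mu,r),\ \ p\ge C_0\nu L^2\quad\Longrightarrow\quad\text{w.h.p. $\mathcal M$ is the unique solution of (3.2).} \tag{4.1}$$

**Lemma 4.2.** *Suppose $m\le n$, $p\to0$, $m/L^3\to\infty$, and $pmn_3/L^4\to\infty$. Let $\mathcal S$ be as in Definition 3.4. For every fixed $\epsilon>0$, w.h.p. there is $\mathcal W$ such that*
$$P_\Omega\mathcal W=\mathcal O,\qquad\|\mathcal W-\mathcal S\|_F\le\epsilon,\qquad\|\mathcal W\|_*\le(\tfrac12+\epsilon)\sqrt{pm}.$$

### 4.2. The threshold

We use two assumptions.

**A1:** $rn_3/L^4\to\infty$.

**A2:** $p_\star\to0$ and $\mu rn_3L^3/n\to0$.

**Theorem 4.3** (sharp threshold). *Assume A1–A2, and let $p=\theta p_\star$ with $\theta>0$ fixed.*

(i) *If $\theta<1$, there is $\mathcal M\in\mathbb I(\mu,r)$ with the following property. For every fixed*
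$$c<\max\Big\{\frac{1-\sqrt\theta}{\sqrt2},\ 1-8\theta\Big\},$$
*w.h.p. $\mathcal M$ is the unique solution of (3.2), while every stationary point $\mathcal X$ of (3.1) satisfies*
$$\|\mathcal X-\mathcal M\|_F\ge c\,\|\mathcal M\|_F .$$

(ii) *If $\theta>1$, then each $\mathcal M\in\mathbb I(\mu,r)$ is w.h.p. a strict local minimizer of (3.1).*

The critical expected sample size is therefore $p_\star n^2n_3=\mu n(rn_3)^2$. As $\theta\to0$, the error bound in (i) tends to one, which is the relative error of the zero tensor.

The quadratic dependence on $r$ persists if incoherence is imposed on each Fourier slice separately.

**Corollary 4.4.** *Suppose $r/L^4\to\infty$, $\mu r^2/n\to0$, and $p=\theta\mu r^2/n$ with $\theta\in(0,1)$ fixed. Then the conclusion of Theorem 4.3(i) holds for a tensor whose Fourier slices are all $\mu$-incoherent matrices of rank $r$.*

The next result treats large $p_\star$ and does not use A1–A2.

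**Theorem 4.5** (dense sampling). *Suppose $r\to\infty$, $p_\star\to\infty$, and $C_0\nu L^2\le p\le p_0$ for a constant $p_0<1$. There is $\mathcal M\in\mathbb I(\mu,r)$ such that w.h.p. $\mathcal M$ is the unique solution of (3.2), while every stationary point $\mathcal X$ of (3.1) satisfies*
$$\|\mathcal X-\mathcal M\|_F\ge\big(\sqrt{1-p}-o(1)\big)\|\mathcal M\|_F .$$

For comparison, zero filling has $\mathbb E\|P_\Omega\mathcal M-\mathcal M\|_F^2=(1-p)\|\mathcal M\|_F^2$.

**Remark 4.6** (consequence for ADMM). The method of [19] uses the augmented Lagrangian
$$\frac{\|\mathcal X\|_*}{\|\mathcal H\|_F}+\frac\rho2\|\mathcal X-\mathcal H\|_F^2+\langle\mathcal A,\mathcal X-\mathcal H\rangle$$
over feasible $\mathcal X$. At a critical point, $\mathcal H=\mathcal X$ and $\mathcal A=-\|\mathcal X\|_*\mathcal X/\|\mathcal X\|_F^3$, so $\mathcal X$ is stationary for (3.1). The method is initialized at the TNN solution, which for our tensors is w.h.p. the ground truth. Any critical point that it reaches, such as one provided by [19, Theorem 4.5], obeys the lower bounds above. We make no claim about runs that are stopped early, or frozen at a nonstationary point by increasing penalties.

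Lemmas 4.1 and 4.2 are proved in Appendices A and B. The remaining results are proved in Appendix C.

## 5. Examples

Table 1 specializes the results to $\mu=2$. The first two rows follow from Theorem 4.3, and the last from Theorem 4.5. The gap is already present for matrices and for tensors of tubal rank one.

**Table 1.** *Expected numbers of observed entries over $\mathbb I(2,r)$.*

| $n_3$ | $r$ | Sufficient for TNN | Worst case for TNF |
|---|---|---|---|
| $1$ | $\lceil n^{1/3}\rceil$ | $O(n^{4/3}\log^2n)$ | threshold $(2+o(1))n^{5/3}$ |
| $\lceil\sqrt n\rceil$ | $1$ | $O(n^{3/2}\log^2n)$ | threshold $(2+o(1))n^2$ |
| $n$ | $\lceil\log n\rceil$ | $O(n^2\log^3n)$ | relative error at least $0.1-o(1)$ with $0.99n^3$ entries |

These are worst-case statements. They do not conflict with the synthetic experiments in [19], whose Gaussian factors do not produce a dominant localized component.

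## 6. Conclusions

Under A1–A2, we determined the worst-case sample size of TNF completion over incoherent tensors to be $(1+o(1))\mu n(rn_3)^2$. Below it, even approximate recovery by a stationary point can fail, although TNN is exact. In this regime, a guarantee for TNF at the rate of TNN must therefore assume more than standard incoherence, or modify the model. The exact threshold when $p_\star$ tends to a positive constant remains open, as does the case of bounded $rn_3$.

## Appendix A. Proof of Lemma 4.1

We use the golfing scheme of Gross [9] with the row and column norms of Chen [5]. To obtain the constant $2$, we spend almost all samples on the first step and estimate that step sharply. We need two known inequalities.

**Lemma A.1** (matrix Bernstein [15]). *Let $\mathbf Z_a$ be independent centered $d_1\times d_2$ matrices with $\|\mathbf Z_a\|\le\rho$. Suppose $\|\sum\mathbb E\mathbf Z_a\mathbf Z_a^*\|$ and $\|\sum\mathbb E\mathbf Z_a^*\mathbf Z_a\|$ are at most $\sigma^2$. Then $\|\sum\mathbf Z_a\|\le\sigma\sqrt{2t}+\rho t$ with probability at least $1-(d_1+d_2)e^{-t}$.*

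**Lemma A.2** (see [2, section 2.3.2] and [1]). *Let $\mathbf X$ be a sum of independent centered Hermitian $D\times D$ matrices of norm at most $\rho$. Suppose $\|\mathbb E\mathbf X^2\|\le\sigma^2$, and the covariance matrix of the entries of $\mathbf X$ has norm at most $v^2$. Then, with probability at least $1-2De^{-t}$,*
$$\|\mathbf X\|\le2\sigma+C\big(\sqrt{v\sigma}\,(\log D)^{3/4}+v\sqrt t+\rho^{1/3}\sigma^{2/3}t^{2/3}+\rho t\big),$$
*where $C$ is an absolute constant.*

This is the sharp concentration theorem of [2], combined with the bounds $\|\mathbf X_{\rm free}\|\le2\sigma$ and $\sigma_*\le v$ recalled there.

Let $\|\mathcal D\|_{\infty,2}$ be the largest Euclidean norm of a row or column of $\mathrm{bcirc}(\mathcal D)$, and let $\|\mathcal D\|_\infty$ be the largest absolute entry. Put
$$\|\mathcal D\|_\nu=\max\{\nu^{-1/2}\|\mathcal D\|_{\infty,2},\ \nu^{-1}\|\mathcal D\|_\infty\}.$$
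Write $\mathfrak e_\alpha$ for the tensor with a single one at $\alpha=(i,j,k)$. Incoherence gives
$$\|P_T\mathfrak e_\alpha\|_F^2\le\tfrac1{n_3}\|\mathbf P\,\mathrm{bcirc}(\mathfrak e_\alpha)\|_F^2+\tfrac1{n_3}\|\mathrm{bcirc}(\mathfrak e_\alpha)\mathbf Q\|_F^2\le2\nu. \tag{A.1}$$

**Lemma A.3.** *Let $\Lambda\sim\mathrm{Ber}(q)$ with $q\ge\nu L$, and let $\mathcal D$ be deterministic. Put $\mathcal Z=q^{-1}P_\Lambda\mathcal D-\mathcal D$ and $s=\sqrt{\nu/q}\,\|\mathcal D\|_\nu$.*

(i) *If $\mathcal M\in\mathbb I(\mu,r)$, then with probability at least $1-N^{-2}$,*
$$\max\{\|\mathcal Z\|,\|P_T\mathcal Z\|_\nu\}\le C_1s\sqrt L,$$
*where $C_1\ge1$ is an absolute constant.*

(ii) *If $\nu L^4/q\to0$ and $\nu n_3L^3\to0$, then w.h.p. $\|\mathcal Z\|\le(2+o(1))s$. In this part, $\nu$ may be any positive parameter.*

*Proof.* Write $\mathcal Z=\sum_\alpha(\delta_\alpha/q-1)d_\alpha\mathfrak e_\alpha$, where $\delta_\alpha$ indicates $\alpha\in\Lambda$. Each coefficient has absolute value at most $\rho:=s\sqrt{\nu/q}\le s/\sqrt L$ and variance at most $d_\alpha^2/q$.

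(i) We apply Lemma A.1 with $t=6L$ to three kinds of sums.

For $\mathbf Z=\mathrm{bcirc}(\mathcal Z)$, both variance matrices are diagonal with entries at most $s^2$. Hence $\|\mathcal Z\|=O(s\sqrt L)$.

For an entry $\langle P_T\mathfrak e_\alpha,\mathcal Z\rangle$ of $P_T\mathcal Z$, (A.1) bounds the summands by $2\nu\rho$ and the variance by $2\nu\|\mathcal D\|_\infty^2/q\le2\nu^2s^2$. The entry is therefore $O(\nu s\sqrt L)$.

A row of $\mathrm{bcirc}(P_T\mathcal Z)$ has the form
$$\mathbf e^\top\mathbf P\mathbf Z(\mathbf I-\mathbf Q)+\mathbf e^\top\mathbf Z\mathbf Q,$$
where $\mathbf e$ is a coordinate vector. The first term has norm at most $\sqrt\nu\|\mathcal Z\|$. In the second, the entries of $\mathbf e^\top\mathbf Z$ are independent and the rows of $\mathbf Q$ have norm at most $\sqrt\nu$. Its summands are thus bounded by $\sqrt\nu\rho$, and its variance parameter by $\nu s^2$. The row has norm $O(s\sqrt{\nu L})$, and columns are treated in the same way. A union bound proves (i).

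(ii) Apply Lemma A.2 with $t=3L$ to the Hermitian dilation $\left(\begin{smallmatrix}0&\bar{\mathbf Z}\\ \bar{\mathbf Z}^*&0\end{smallmatrix}\right)$ of each Fourier slice $\bar{\mathbf Z}$ of $\mathcal Z$. We may take $\sigma=s$ and the same $\rho$. The entries of $\bar{\mathbf Z}$ are independent, with variance at most $n_3\|\mathcal D\|_\infty^2/q\le\nu n_3s^2$. The covariance matrix of the dilation is therefore block diagonal with blocks of size at most two, and we may take $v^2=2\nu n_3s^2$. After division by $s$, the four error terms have orders
$$(\nu n_3L^3)^{1/4},\qquad(\nu n_3L)^{1/2},\qquad(\nu L^4/q)^{1/6},\qquad(\nu L^2/q)^{1/2}.$$
All tend to zero. A union bound over the slices finishes the proof. ∎

*Proof of Lemma 4.1.* The operator $p^{-1}P_TP_\Omega P_T-P_T$ is a sum of independent centered operators of rank at most one. By (A.1), their norms and the variance parameter are at most $2\nu/p$. Lemma A.1 shows that w.h.p.
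$$\|p^{-1}P_TP_\Omega P_T-P_T\|_{F\to F}\le\tfrac12 . \tag{A.2}$$
This gives injectivity.

Let $K=\|\mathcal D\|$. Since $\mathrm{bcirc}(\mathcal D)=\mathbf P\,\mathrm{bcirc}(\mathcal D)\mathbf Q$, we have $\mathcal D\in T$ and $\|\mathcal D\|_\nu\le K$. Take $\tau=1/2$ for the first assertion and $\tau=1/L$ for the second. With $J=\lceil L\rceil$, realize $\Omega$ as a union of independent sets $\Omega_j\sim\mathrm{Ber}(q_j)$, $0\le j\le J$, where
$$q_0=(1-\tau)p,\qquad q_1=\dots=q_J=q,\qquad(1-q_0)(1-q)^J=1-p .$$
Then $q\ge\tau p/J$. Set $\eta_0=C_1\sqrt{\nu L/q_0}$ and $\eta=C_1\sqrt{\nu L/q}$. In both cases, $\eta_0\to0$. In the first case, $\eta\le1/4$ if $C_0$ is large enough. In the second, $\eta\sqrt L=O(\sqrt{\nu L^4/p})\to0$.

Starting from $\mathcal D_0=\mathcal D$, define
$$\mathcal Z_j=q_j^{-1}P_{\Omega_j}\mathcal D_j-\mathcal D_j,\qquad\mathcal D_{j+1}=-P_T\mathcal Z_j,\qquad\mathcal Y'=\sum_{j=0}^Jq_j^{-1}P_{\Omega_j}\mathcal D_j .$$
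The tensor $\mathcal D_j$ is independent of $\Omega_j$. Applying Lemma A.3(i) conditionally shows that w.h.p. both $\|\mathcal Z_j\|$ and $\|\mathcal D_{j+1}\|_\nu$ are at most $K\eta_0\eta^j$ for all $j\le J$. Since every $\mathcal D_j$ lies in $T$,
$$P_T\mathcal Y'=\mathcal D-\mathcal D_{J+1},\qquad\|P_{T^\perp}\mathcal Y'\|\le\|\mathcal Z_0\|+2K\eta_0\eta . \tag{A.3}$$

By (A.2), there is $\mathcal V\in T$ with $p^{-1}P_TP_\Omega\mathcal V=\mathcal D_{J+1}$ and
$$\|\mathcal V\|_F\le2\|\mathcal D_{J+1}\|_F\le2\sqrt{n\nu}\,4^{-J}K .$$
Let $\mathcal Y=\mathcal Y'+p^{-1}P_\Omega\mathcal V$. It is supported on $\Omega$, and $P_T\mathcal Y=\mathcal D$. As $p\ge1/N$, the added term has spectral norm at most
$$\sqrt{n_3}\,\|\mathcal V\|_F/p\le2N4^{-J}K\sqrt{\nu/p}=o(1)\,K\sqrt{\nu/p}.$$
The first assertion follows from (A.3) and $\|\mathcal Z_0\|\le K\eta_0$. For the second, Lemma A.3(ii) gives $\|\mathcal Z_0\|\le(2+o(1))K\sqrt{\nu/p}$, while $\eta_0\eta=O(\eta\sqrt L)\sqrt{\nu/p}=o(\sqrt{\nu/p})$. ∎

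## Appendix B. Proof of Lemma 4.2

We look for a tensor of small nuclear norm that agrees with $\mathcal S$ on $\Omega$. We build it from a polynomial in the centered sampling mask that concentrates at the edges of the spectrum. The polynomial is modeled on Nilli's proof of the Alon–Boppana bound [13]. The link between Chebyshev polynomials and nonbacktracking walks is classical (see [7]), and matrices of self-avoiding paths appear in [12]. Here they show that, on $\Omega$, the polynomial nearly equals its first Chebyshev component.

All tensors in this appendix are supported on $[m]\times[m]\times[n_3]$ and are identified with that block. Put $d=pmn_3$, let $\delta_{ijk}$ indicate membership in $\Omega$, and define $\mathcal A$ by
$$a_{ijk}=\frac{\delta_{ijk}-p}{\sqrt{(1-p)d}} .$$
Apply Lemma A.3(ii) to the all-ones block, with $q=p$ and parameter $1/(mn_3)$ in place of $\nu$. It gives $\|\mathcal A\|\le3$ w.h.p.

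Within each Fourier slice of $\mathcal A$, the entries $z$ are independent and centered, with
$$\mathbb E|z|^2=\frac1m,\qquad\mathbb E|z|^4\le\frac3{m^2}+\frac1{(1-p)md}. \tag{B.1}$$
Let $\mathbf H$ be the block diagonal matrix formed by the Hermitian dilations of these slices. For matrices of its order $2mn_3$, write
$$\mathrm{tr}\,\mathbf X=\frac{\mathrm{Tr}\,\mathbf X}{2mn_3},\qquad|\mathbf X|_2^2=\mathrm{tr}\,\mathbf X^*\mathbf X .$$

Each block of $\mathbf H$ is a weighted adjacency matrix of the complete bipartite graph $K_{m,m}$. The weight $H_\gamma$ of a walk $\gamma$ is the product of the entries along it. A *path* is a walk with distinct vertices. Let $\boldsymbol\Pi_\ell$ be block diagonal, with the $(u,v)$ entry of each block equal to the sum of $H_\gamma$ over all paths of length $\ell$ from $u$ to $v$. Thus $\boldsymbol\Pi_0=\mathbf I$ and $\boldsymbol\Pi_1=\mathbf H$.

Define $U_0=1$, $U_1=x$, and $U_{\ell+1}=xU_\ell-U_{\ell-1}$. These polynomials are orthonormal for the semicircle law $\varsigma$ on $[-2,2]$.

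**Lemma B.1.** *For each fixed $\ell$, we have $\mathbb E|\boldsymbol\Pi_\ell|_2^2\le1$, and $|U_\ell(\mathbf H)-\boldsymbol\Pi_\ell|_2\to0$ in probability.*

*Proof.* Work in one block. The symmetric difference of the edge sets of two distinct paths from $u$ to $v$ is nonempty and has only even degrees, so it contains a cycle. Consequently,
$$\text{some edge not incident to $u$ belongs to exactly one of the two paths.} \tag{B.2}$$
In particular, their weights are orthogonal in $L^2$. There are at most $2m^{\ell+1}$ paths of length $\ell$, each with $\mathbb E|H_\gamma|^2=m^{-\ell}$. This proves the first claim.

For $\ell\ge1$, let $\mathbf R_\ell=\mathbf H\boldsymbol\Pi_\ell-\boldsymbol\Pi_{\ell+1}-\boldsymbol\Pi_{\ell-1}$. The $(u,v)$ entry of $\mathbf H\boldsymbol\Pi_\ell$ sums over walks $(u,w_0,\dots,w_\ell=v)$ in which the $w_j$ are distinct. The walks with $u\notin\{w_j\}$ give $\boldsymbol\Pi_{\ell+1}$. By parity, two cases remain.

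*Case 1: $u=w_1$.* After subtraction of $\boldsymbol\Pi_{\ell-1}$, these walks contribute
$$\sum_\gamma H_\gamma\xi_\gamma,\qquad\xi_\gamma=\sum_{w\notin\gamma}|H_{uw}|^2-1,$$
where $\gamma$ runs over paths of length $\ell-1$ from $u$ to $v$. Each $\xi_\gamma$ involves only edges at $u$, so the terms are orthogonal by (B.2). Also, $\xi_\gamma$ is independent of $H_\gamma$. Its mean is at most $\ell/m$ in absolute value, and its variance is $O(1/m+1/d)$ by (B.1). The expected squared Frobenius norm of this contribution is therefore $O(1+m/d)$.

*Case 2: $u=w_j$ with $j\ge3$.* Such a walk has $\ell+1$ distinct edges, so its weight has second moment $m^{-\ell-1}$. Two such weights are orthogonal unless their edge sets coincide, and each edge set supports $O_\ell(1)$ of these walks. There are at most $2\ell m^{\ell+1}$ walks over all $u,v$. The expected squared Frobenius norm is thus $O_\ell(1)$.

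Averaging over the blocks gives $\mathbb E|\mathbf R_\ell|_2^2=O_\ell(1/m+1/d)\to0$. The differences $\boldsymbol\Delta_\ell=U_\ell(\mathbf H)-\boldsymbol\Pi_\ell$ satisfy
$$\boldsymbol\Delta_0=\boldsymbol\Delta_1=0,\qquad\boldsymbol\Delta_{\ell+1}=\mathbf H\boldsymbol\Delta_\ell-\boldsymbol\Delta_{\ell-1}+\mathbf R_\ell .$$
Since $\|\mathbf H\|\le3$ w.h.p., induction completes the proof. ∎

For $\ell\ge1$, the diagonal of $\boldsymbol\Pi_\ell$ vanishes. Expanding a fixed polynomial $h$ in the basis $U_\ell$ and using $|\mathrm{tr}\,\mathbf X|\le|\mathbf X|_2$, we obtain
$$\mathrm{tr}\,h(\mathbf H)\to\int h\,d\varsigma\quad\text{in probability.} \tag{B.3}$$

*Proof of Lemma 4.2.* Random $o(\cdot)$ terms below are understood in probability. Fix an integer $J\ge1$ with $J/(2J-1)<\frac12+\epsilon$, and set
$$f_0=\sum_{j=0}^{J-1}U_{2j},\qquad f_1=\sum_{j=0}^{J-1}U_{2j+1},\qquad g=\frac{f_0f_1}{2J-1}.$$
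The recurrence gives $xf_0=2f_1-U_{2J-1}$. Hence
$$\int f_0^2\,d\varsigma=\int f_1^2\,d\varsigma=J,\qquad\int xg\,d\varsigma=1 .$$
As $g$ is odd, it has a finite expansion $g=U_1+\sum_{\ell\ge3,\ \ell\text{ odd}}c_\ell U_\ell$.

Let $\mathcal F$ be the real tensor obtained from $g$ by substituting $\mathcal A*(\mathcal A^**\mathcal A)^j$ for $x^{2j+1}$. The blocks of $g(\mathbf H)$ are the dilations of its Fourier slices. From $|f_0f_1|\le(f_0^2+f_1^2)/2$ and (B.3), w.h.p.
$$\|\mathcal F\|_*=m\,\mathrm{tr}\,|g(\mathbf H)|\le\Big(\frac J{2J-1}+o(1)\Big)m,\qquad\|\mathcal F\|_F^2=m\,\mathrm{tr}\,g(\mathbf H)^2=O(m). \tag{B.4}$$

Similarly, the blocks of $\sum_{\ell\ge3}c_\ell\boldsymbol\Pi_\ell$ are the dilations of the Fourier slices of a tensor $\mathcal R$. It is real, because conjugate frequencies give conjugate blocks. Lemma B.1 yields
$$\|\mathcal F-\mathcal A-\mathcal R\|_F=o(\sqrt m),\qquad\mathbb E\|\mathcal R\|_F^2=O(m).$$
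A path of length at least three from row $i$ to column $j$ does not use the edge joining them. The tube $\mathcal R_{ij:}$ is therefore independent of $(\delta_{ijk})_k$, and
$$\mathbb E\|P_\Omega\mathcal R\|_F^2=p\,\mathbb E\|\mathcal R\|_F^2=o(m).$$
Thus $\mathcal V=P_\Omega(\mathcal F-\mathcal A)$ satisfies $\|\mathcal V\|_F=o(\sqrt m)$. By (2.1), $\|\mathcal V\|_*=o(m)$.

On $\Omega$, we have $\mathcal A=b\mathcal S$ with $b=\sqrt{(1-p)m/p}$. Therefore
$$\mathcal W=\mathcal S-b^{-1}(\mathcal F-\mathcal V)$$
vanishes on $\Omega$. By (B.4), w.h.p. $\|\mathcal W-\mathcal S\|_F=O(\sqrt p)\to0$ and
$$\|\mathcal W\|_*\le\|\mathcal S\|_*+\Big(\frac J{2J-1}+o(1)\Big)\sqrt{pm}.$$
Finally, $\|\mathcal S\|_*=n_3^{-1/2}=\sqrt{pm/d}=o(\sqrt{pm})$. ∎

## Appendix C. Proofs of the main results

### C.1. Proof of Theorem 4.3

(i) Take $m=\lceil1/(\nu n_3)\rceil$. By A1–A2,
$$m+r=o(n),\qquad \frac m{L^3}\to\infty,\qquad \frac{pm}r\to\theta,\qquad \frac{pmn_3}{L^4}\to\infty,\qquad C_0\nu L^2\le p\to0. \tag{C.1}$$
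Fix $\phi\in(0,\pi/2)$ and let $\mathcal M=\mathcal M_{m,\phi}$. By Proposition 3.5 and (4.1), it lies in $\mathbb I(\mu,r)$ and is w.h.p. the unique solution of (3.2).

Fix $0<t<t_0:=\sin\phi/\sqrt\theta$, and choose $\epsilon>0$ with $t(1+2\epsilon)<t_0$. Let $\mathcal W$ be given by Lemma 4.2. Since $rn_3\to\infty$, for large $n$ we have
$$2\|t\mathcal W\|_*\le t(1+2\epsilon)\sqrt{pm}\le\sqrt{r-1/n_3}\,\sin\phi\le\|\mathcal M\|_* .$$
Apply Proposition 3.1 with $\mathcal C=t\mathcal W$, and use $\langle\mathcal S,\mathcal M\rangle=\cos\phi$. Every stationary point satisfies
$$\|\mathcal X-\mathcal M\|_F\ge t-\sqrt{t^2-2t\cos\phi+1}-2t\epsilon .$$
By the choice of $t$ and $\epsilon$, the right-hand side can be made arbitrarily close to
$$e(\phi)=t_0-\sqrt{t_0^2-2t_0\cos\phi+1}.$$
For $\phi=\pi/4$,
$$e(\phi)=\frac{\sqrt2\,(1-\sqrt\theta)}{1+\sqrt{1-2\sqrt\theta+2\theta}}\ge\frac{1-\sqrt\theta}{\sqrt2}.$$
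If $\theta<1/8$, we may instead take $\sin\phi=2\sqrt\theta$. Then $t_0=2$ and $\cos\phi\ge1-4\theta$, so
$$e(\phi)\ge2-\sqrt{1+16\theta}\ge1-8\theta .$$
The better of these choices proves (i).

(ii) By A1–A2, the second assertion of Lemma 4.1 applies to $\mathcal D=\mathcal E$. With Proposition 3.3, it gives w.h.p. a certificate satisfying
$$\|P_{T^\perp}\mathcal Y\|\le(2+o(1))\sqrt{\frac\nu p}\cdot\frac{\sqrt{rn_3}}2=\frac{1+o(1)}{\sqrt\theta}<1 .$$
Proposition 3.2(ii) completes the proof. ∎

### C.2. Proof of Corollary 4.4

Take $m=\lceil1/\nu\rceil$. Since $\nu r\to0$, we have $m/r\to\infty$ and $pm/r\to\theta$. Together with $r/L^4\to\infty$, this gives (C.1). By Proposition 3.5, every Fourier slice of $\mathcal M_{m,\phi}$ is $\mu$-incoherent. The proof of Theorem 4.3(i) now applies without change. ∎

### C.3. Proof of Theorem 4.5

Take $m=\lceil1/(\nu n_3)\rceil$. Then $m/r\le1/p_\star+1/r\to0$. Also $\nu\le1/(C_0L^2)\to0$, so $m+r=o(n)$. Let $\mathcal M=\mathcal M_{m,\phi}$ with $\sin\phi=(m/r)^{1/4}$. It lies in $\mathbb I(\mu,r)$, and by (4.1) it is w.h.p. the unique solution of (3.2).

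Let $w=\|P_{\Omega^c}\mathcal S\|_F$. Then $w^2$ is an average of $m^2n_3\ge1/\nu$ independent Bernoulli variables of mean $1-p$. Hence $w=\sqrt{1-p}+o(1)$ w.h.p. Put
$$\mathcal W=w^{-1}P_{\Omega^c}\mathcal S,\qquad t=\frac{\|\mathcal M\|_*}{2\sqrt m}\ge\frac12\sqrt{\frac{r-1}m}\Big(\frac mr\Big)^{1/4}\to\infty .$$
By (2.1), $2\|t\mathcal W\|_*\le\|\mathcal M\|_*$. Since $\langle\mathcal W,\mathcal M\rangle=w\cos\phi$, Proposition 3.1 shows that every stationary point satisfies
$$\|\mathcal X-\mathcal M\|_F\ge t-\sqrt{t^2-2tw\cos\phi+1}\ge w\cos\phi-\frac1{2t}=\sqrt{1-p}-o(1).\qquad∎$$

## References

[1] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, *Matrix concentration inequalities and free probability*, Invent. Math., 234 (2023), pp. 419–487.

[2] T. Brailovskaya and R. van Handel, *Universality and sharp matrix concentration inequalities*, Geom. Funct. Anal., 34 (2024); arXiv:2201.05142.

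[3] J.-F. Cai, X. Lu, and J. You, *Near-Optimal Nonconvex Matrix Completion*, preprint, arXiv:2609.17048, 2026.

[4] E. J. Candès and B. Recht, *Exact matrix completion via convex optimization*, Found. Comput. Math., 9 (2009), pp. 717–772.

[5] Y. Chen, *Incoherence-optimal matrix completion*, IEEE Trans. Inform. Theory, 61 (2015), pp. 2909–2923.

[6] S. Fan, F. Zhang, J. Wang, X.-L. Zhao, and T. Huang, *Low-Rank Tensor Completion Based on Fractional Regularization with Ky Fan p-k Norm*, preprint, arXiv:2606.19046, 2026.

[7] O. N. Feldheim and S. Sodin, *A universality result for the smallest eigenvalues of certain sample covariance matrices*, Geom. Funct. Anal., 20 (2010), pp. 88–123.

[8] K. Gao, Z.-H. Huang, and L. Guo, *Low-rank matrix recovery problem minimizing a new ratio of two norms approximating the rank function then using an ADMM-type solver with applications*, J. Comput. Appl. Math., 438 (2024), 115564.

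[9] D. Gross, *Recovering low-rank matrices from few coefficients in any basis*, IEEE Trans. Inform. Theory, 57 (2011), pp. 1548–1566.

[10] E. Hariri, *Optimal Matrix Completion*, preprint, arXiv:2611.40571, 2026.

[11] M. E. Kilmer and C. D. Martin, *Factorization strategies for third-order tensors*, Linear Algebra Appl., 435 (2011), pp. 641–658.

[12] L. Massoulié, *Community detection thresholds and the weak Ramanujan property*, in Proceedings of the 46th ACM Symposium on Theory of Computing, 2014, pp. 694–703.

[13] A. Nilli, *On the second eigenvalue of a graph*, Discrete Math., 91 (1991), pp. 207–210.

[14] Y. Rahimi, C. Wang, H. Dong, and Y. Lou, *A scale-invariant approach for sparse signal recovery*, SIAM J. Sci. Comput., 41 (2019), pp. A3649–A3672.

[15] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012), pp. 389–434.

[16] Y. Xu, A. Narayan, H. Tran, and C. G. Webster, *Analysis of the ratio of $\ell_1$ and $\ell_2$ norms in compressed sensing*, Appl. Comput. Harmon. Anal., 55 (2021), pp. 486–511.

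[17] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, and B. Zhou, *Achieving Order-Optimal Matrix Completion via Nuclear Norm Minimization*, preprint, arXiv:2612.05894, 2026.

[18] Z. Zhang and S. Aeron, *Exact tensor completion using t-SVD*, IEEE Trans. Signal Process., 65 (2017), pp. 1511–1526.

[19] H. Zheng, Y. Lou, G. Tian, and C. Wang, *A scale-invariant relaxation in low-rank tensor recovery with an application to tensor completion*, SIAM J. Imaging Sci., 17 (2024), pp. 756–783.

[20] H. Zheng, Y. Lou, G. Tian, and C. Wang, *Tensor Robust Principal Component Analysis via the Tensor Nuclear over Frobenius Norm*, preprint, arXiv:2505.04063, 2025.
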